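\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open problem}
\newcommand{\R}{\mathbb R}

\title{\bf A short proof of the reverse Euclidean and Gaussian\\
isoperimetric inequalities for parallel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jog bounded the Euclidean and Gaussian surface areas of $r$-parallel sets in $\R^d$, and Nayar improved the constants. Both proofs rest on the Kneser--Stach\'o inequality for parallel volumes. We give a proof from first principles: list the translates that make up the parallel set, assign each point to the first translate covering it, and observe that the pieces stay disjoint when shrunk towards their centers. This yields the sharp Euclidean bound $dV/r$ for sets of volume at most $V$. Together with $e^x\ge 1+x$, it also yields the Gaussian bounds $d/r+\sqrt d$ for balls and $d/r+d$ for cubes. A random example then shows that the best constant in Jog's Gaussian inequality has order $d$.
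\end{abstract}

\section{Introduction}

An isoperimetric inequality says that a set of given volume cannot have a small boundary. No inequality in the opposite direction holds for all sets, since a boundary can be roughened at almost no cost in volume. Reverse inequalities are therefore stated for restricted classes. For example, Ball~\cite{Ball} proved that convex sets in $\R^d$ have Gaussian surface area at most $4d^{1/4}$, and Nazarov~\cite{Naz} showed that this order is attained. Jog~\cite{Jog} studied another class, consisting of sets that have been thickened by a fixed amount.

\begin{definition}
Let $K\subseteq\R^d$ be a compact convex set with the origin in its interior. For $A\subseteq\R^d$ and $r>0$, the \emph{$r$-parallel set} of $A$ with respect to $K$ is
\[
A_r:=A\oplus rK=\{a+ru \mid a\in A,\ u\in K\}.
\]
\end{definition}

\begin{definition}
Let $\lambda$ be the Lebesgue measure and $\gamma$ the standard Gaussian measure. The \emph{upper $K$-surface area} and \emph{upper Gaussian $K$-surface area} of a measurable set $E$ are
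\[
\bar\lambda_K(\partial E):=\limsup_{\delta\downarrow0}\frac{\lambda(E\oplus\delta K)-\lambda(E)}{\delta},
\qquad
\bar\gamma_K(\partial E):=\limsup_{\delta\downarrow0}\frac{\gamma(E\oplus\delta K)-\gamma(E)}{\delta},
\]
where the first definition assumes $\lambda(E)<\infty$.
\end{definition}

Jog takes $K$ to be the Euclidean unit ball $B$ or the cube $C=[-1,1]^d$. His Euclidean theorem~\cite[Section~3]{Jog} states that if $\lambda(A_r)\le V$, then for all $\delta>0$,
\begin{equation}\label{eq:jogE}
\lambda(A_{r+\delta}\setminus A_r)\le 2^{2d-1}\,\frac{V}{r^d}\big((r+\delta)^d-r^d\big)
\quad\text{and}\quad
\bar\lambda_K(\partial A_r)\le 2^{2d-1}\,\frac{dV}{r}.
\end{equation}
His Gaussian theorem~\cite[Section~4]{Jog} states that for every closed set $A$,
\begin{equation}\label{eq:jogG}
\bar\gamma_K(\partial A_r)\le c_d\max(1,1/r),\qquad\text{where } c_d=e^{\Theta(d)}.
\end{equation}
The proof of \eqref{eq:jogE} combines a solid-angle estimate for balls, a projection estimate for cubes, a packing argument, and the inequality of Kneser~\cite{Kne} and Stach\'o~\cite{Sta},
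\begin{equation}\label{eq:KS}
\lambda(A_{tb}\setminus A_{ta})\le t^d\lambda(A_b\setminus A_a)
\qquad(A\text{ bounded},\ 0<a\le b,\ t\ge1).
\end{equation}

The shortest earlier treatment that we know is due to Nayar~\cite{Nay}. He obtained the sharp bound $dV/r$ for all compact convex $K$ from the fact that $\lambda(A_r)/r^d$ is nonincreasing in $r$. That fact carries the whole difficulty. It is quoted from Fradelizi and Marsiglietti~\cite[Proposition~2.1]{FM}, who derive it from \eqref{eq:KS} and the continuity of parallel volume. For $K=B$, Nayar also improved \eqref{eq:jogG} to $18d\max(\sqrt d,1/r)$. Following Jog, he writes the Gaussian density as a mixture of indicators of balls and applies the Euclidean bound to a truncation of $A$ for each ball. He then estimates a binomial sum of Gamma functions, and treats small and large $r$ separately.

For finite $A$, the monotonicity of $\lambda(A_r)/r^d$ is a classical statement of Kneser--Poulsen type; see Bouligand~\cite{Bou} and Rehder~\cite{Reh}. Mukherjee~\cite[Lemma~3.1]{Muk} recently gave a direct proof for finitely many Euclidean balls, with unequal radii allowed. He cuts the union into power cells (Voronoi cells, for equal radii), shrinks each cell towards its center, and uses the quadratic inequalities defining the cells to show that the images are disjoint.

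Our proof also cuts and shrinks, but it uses no distances, nearest points or Voronoi cells. The standard way of making a countable union disjoint already does the job. The only geometry required is the identity
\begin{equation}\label{eq:convex}
\alpha K\oplus\beta K=(\alpha+\beta)K\qquad(\alpha,\beta>0),
\end{equation}
which restates the convexity of $K$. We know \cite{Bou,Reh} only at second hand, and we do not claim that this observation is new for volumes of finite unions. Its use here is that it gives both of the following results directly, for bounded and unbounded sets alike, without \eqref{eq:KS} or any other quoted theorem on parallel sets.

\begin{result}[Theorem~\ref{thm:E}]
The inequalities \eqref{eq:jogE} hold for every $K$, without the factor $2^{2d-1}$.
\end{result}

\begin{result}[Theorem~\ref{thm:G}]
The upper Gaussian $K$-surface area of $A_r$ is at most $d/r+\sqrt d$ for $K=B$, and at most $d/r+d$ for $K=C$. In particular, \eqref{eq:jogG} holds with $c_d=2d$.
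\end{result}

The constant in the first result is Nayar's. The second result improves the bounds of both \cite{Jog} and \cite{Nay}.

Section~\ref{sec:puzzle} illustrates the idea in the plane and is not used later. Sections~\ref{sec:E} and~\ref{sec:G} contain the proofs, followed by an example showing that $c_d$ must be at least $d/e$. Section~\ref{sec:end} concludes.

\paragraph{Notation:}
\begin{itemize}
\item $K$ is always as in Definition~1, and $A$ is any nonempty subset of $\R^d$.
\item $\|x\|$ is the Euclidean norm, and $R:=\max_{u\in K}\|u\|$. Thus $R=1$ for $B$ and $R=\sqrt d$ for $C$.
\item $\phi(x):=(2\pi)^{-d/2}e^{-\|x\|^2/2}$ is the density of $\gamma$.
\end{itemize}

\section{A puzzle in $\R^2$}\label{sec:puzzle}

\paragraph{Puzzle:} Finitely many discs of radius $2$ lie in the plane. Each is replaced by the concentric disc of radius $1$. Show that the new union has at least a quarter of the area of the old one.

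\paragraph{Solution:} Number the large discs in any order, and let each keep the part of itself that no earlier disc covers. Shrink each part by a factor of $2$ towards the center of its disc. A kept point starts at distance more than $2$ from every earlier center, and it moves by at most $1$. It therefore lands in its own small disc and outside all earlier small discs. So the shrunken parts are disjoint subsets of the new union, and their total area is a quarter of the old area. \hfill$\square$

\section{Reverse Euclidean isoperimetric inequality}\label{sec:E}

The general form of the solution is the following lemma.

\begin{lemma}\label{lem:pieces}
Let $0<r<s$. There are points $a_1,a_2,\ldots\in A$ and Borel sets $U_1,U_2,\ldots\subseteq K$ such that:
\begin{enumerate}
\item[(i)] the sets $a_i+sU_i$ are disjoint, and they cover $A_t$ whenever $0<t<s$;
\item[(ii)] the sets $a_i+rU_i$ are disjoint, and they lie in $A_r$.
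\end{enumerate}
\end{lemma}

\begin{proof}
Take any dense sequence $(a_i)$ in $A$, with repetitions allowed, and define $U_i\subseteq K$ by
\[
a_i+sU_i=(a_i+sK)\setminus\bigcup_{j<i}(a_j+sK).
\]
These sets are disjoint, with union $\bigcup_i(a_i+sK)$. By density, each $a\in A$ lies in some $a_i+(s-t)K$, and then $a+tK\subseteq a_i+sK$ by \eqref{eq:convex}. This proves (i).

Let $u\in U_i$ and $j<i$. If $a_i+ru\in a_j+rK$, then adding $(s-r)u$ and using \eqref{eq:convex} gives $a_i+su\in a_j+sK$, contrary to the definition of $U_i$. Hence $a_i+rU_i$ misses $a_j+rU_j$. Since $a_i+rU_i\subseteq a_i+rK\subseteq A_r$, this proves (ii).
\end{proof}

\begin{remark}
No measurability assumption on $A$ is needed. If $A$ is bounded, the lemma places $A_r$ between two bounded Borel sets whose volumes are in the ratio $(s/r)^d$, for any $s>r$. So $A_r$ is Lebesgue measurable. The same follows for unbounded $A$ by taking a countable union.
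\end{remark}

\begin{theorem}\label{thm:E}
Let $r,\delta>0$ and suppose that $\lambda(A_r)\le V<\infty$. Then
\[
\lambda(A_{r+\delta}\setminus A_r)\le\frac{V}{r^d}\big((r+\delta)^d-r^d\big)
\qquad\text{and}\qquad
\bar\lambda_K(\partial A_r)\le\frac{dV}{r}.
\]
\end{theorem}

\begin{proof}
For any $s>r+\delta$, parts (i) and (ii) of Lemma~\ref{lem:pieces} give, in turn,
\[
\lambda(A_{r+\delta})\le s^d\sum_i\lambda(U_i)\le (s/r)^d\,\lambda(A_r).
\]
Let $s\downarrow r+\delta$ and subtract $\lambda(A_r)$ to get the first inequality. Since $A_r\oplus\delta K=A_{r+\delta}$, dividing by $\delta$ and letting $\delta\downarrow0$ gives the second.
\end{proof}

\begin{remark}
Both bounds are attained when $A$ is a point and $V=\lambda(rK)$. Jog writes the Euclidean surface area as a limit, having recalled from Stach\'o~\cite{Sta} that $t\mapsto\lambda(A_t)$ has a right derivative at every $t>0$ when $A$ is bounded and $K$ is symmetric. We bound the upper limit, so that fact plays no part in our proof.
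\end{remark}

\section{Reverse Gaussian isoperimetric inequality}\label{sec:G}

We use the same pieces for the Gaussian measure. Shrinking them moves each point by at most $(s-r)R$, so the density changes only a little.

\begin{theorem}\label{thm:G}
For all $r,\delta>0$,
\begin{equation}\label{eq:Gshell}
\gamma(A_{r+\delta})\le(1+\delta/r)^d\,\gamma(A_r)+\delta R\sqrt d+\delta^2R^2/2.
\end{equation}
Consequently,
\begin{equation}\label{eq:Garea}
\bar\gamma_K(\partial A_r)\le\frac dr\,\gamma(A_r)+R\sqrt d.
\end{equation}
For $K\in\{B,C\}$, the right-hand side is at most $2d\max(1,1/r)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pieces} with $s>r+\delta$. Put $E:=\bigcup_i(a_i+sU_i)$ and $\varepsilon:=(s-r)R$. For $\|z\|\le\varepsilon$, the inequality $e^x\ge1+x$ gives
\begin{equation}\label{eq:density}
\phi(y-z)=\phi(y)\,e^{\langle y,z\rangle-\|z\|^2/2}\ge\phi(y)\big(1-\varepsilon\|y\|-\varepsilon^2/2\big).
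\end{equation}
Therefore
\begin{align*}
(s/r)^d\,\gamma(A_r)
&\stackrel{(a)}{\ge}\sum_i s^d\int_{U_i}\phi(a_i+ru)\,du\\
&\stackrel{(b)}{\ge}\int_E\phi(y)\big(1-\varepsilon\|y\|-\varepsilon^2/2\big)\,dy\\
&\stackrel{(c)}{\ge}\gamma(A_{r+\delta})-\varepsilon\sqrt d-\varepsilon^2/2.
\end{align*}
Step $(a)$ is part (ii) of the lemma. In step $(b)$ we substitute $y=a_i+su$, apply \eqref{eq:density} with $z=(s-r)u$, and sum over the disjoint pieces of $E$. Step $(c)$ uses $E\supseteq A_{r+\delta}$ and $\int\|y\|\,d\gamma\le(\int\|y\|^2\,d\gamma)^{1/2}=\sqrt d$.

Letting $s\downarrow r+\delta$ proves \eqref{eq:Gshell}. Subtract $\gamma(A_r)$, divide by $\delta$ and let $\delta\downarrow0$ to obtain \eqref{eq:Garea}. The last claim holds because $R\le\sqrt d$ for both $B$ and $C$.
\end{proof}

\begin{remark}
Since $B\subseteq C$, we have $\bar\lambda_B\le\bar\lambda_C$ and $\bar\gamma_B\le\bar\gamma_C$. So the bounds for $A\oplus rC$ also hold for its ordinary upper surface areas, which is the form announced in the introduction of~\cite{Jog}.
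\end{remark}

This completes the proofs of \eqref{eq:jogE} and \eqref{eq:jogG}. As a complement, we show that the term $d/r$ has the right order. Like Nazarov's example~\cite{Naz} for convex sets, ours is random. It is the classical Boolean model of stochastic geometry~\cite{Mat}.

\begin{proposition}\label{prop:lower}
For every $K$ and every $r>0$, there is a closed set $A$ with $\bar\gamma_K(\partial A_r)\ge d/(er)$.
\end{proposition}

\begin{proof}
Let $A$ be a Poisson point process on $\R^d$ with constant intensity $1/\lambda(rK)$. It is almost surely locally finite, hence closed. A point $x$ lies outside $A_t$ exactly when $A$ misses $x-tK$, which has probability $e^{-(t/r)^d}$. By Fubini's theorem,
\[
\mathbb E\,\gamma(A_t)=1-e^{-(t/r)^d}.
\]
The derivative of this function at $t=r$ is $d/(er)$. Thus the quotients $Q_n:=n\big(\gamma(A_{r+1/n})-\gamma(A_r)\big)$ satisfy $\mathbb E\,Q_n\to d/(er)$. By \eqref{eq:Gshell}, they are bounded by a constant independent of $n$ and $A$. The reverse Fatou lemma gives $\mathbb E\limsup_nQ_n\ge d/(er)$. Hence some realization has $\bar\gamma_K(\partial A_r)\ge\limsup_nQ_n\ge d/(er)$.
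\end{proof}

\section{Conclusion and open problems}\label{sec:end}

Both reverse isoperimetric inequalities follow from one decomposition, which assigns each point to the first translate of $sK$ that contains it. For the ball and for the cube, Theorem~\ref{thm:G} and Proposition~\ref{prop:lower} show that the smallest admissible constant in \eqref{eq:jogG} satisfies
\[
d/e\le c_d\le 2d.
\]
This answers the first open problem of Jog~\cite{Jog}, which asks how that constant depends on the dimension.

For $K=B$, our upper and lower bounds agree within a factor of $2e$ for all $r\le\sqrt d$. They do not determine the order for larger $r$. Nayar~\cite{Nay} observed that the complement of an open convex set is $r$-parallel for every $r$, so Nazarov's example supplies a lower bound of order $d^{1/4}$ at all radii. We leave the following question aside.

\begin{openproblem}
Can an argument as short as the proof of Theorem~\ref{thm:G} give $\bar\gamma_B(\partial A_r)=O(d/r+d^{1/4})$ for $K=B$?
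\end{openproblem}

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10 (1993), 411--420.

\bibitem{Naz} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.

\bibitem{Jog} V.~Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.

\bibitem{Kne} M.~Kneser. \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5 (1951), 241--251.

\bibitem{Sta} L.~L.~Stach\'o. On the volume function of parallel sets. \emph{Acta Sci. Math. (Szeged)} 38 (1976), 365--374.

\bibitem{Nay} P.~Nayar. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680, 2021.

\bibitem{FM} M.~Fradelizi and A.~Marsiglietti. On the analogue of the concavity of entropy power in the Brunn--Minkowski theory. \emph{Adv. in Appl. Math.} 57 (2014), 1--20.

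\bibitem{Bou} G.~Bouligand. Ensembles impropres et nombre dimensionnel. \emph{Bull. Sci. Math.} 52 (1928), 320--344.

\bibitem{Reh} W.~Rehder. On the volume of unions of translates of a convex set. \emph{Amer. Math. Monthly} 87 (1980), 382--384.

\bibitem{Muk} M.~Mukherjee. A sharp covering theorem and Solyanik estimates for Euclidean balls. arXiv:2609.07880, 2026.

\bibitem{Mat} G.~Matheron. \emph{Random Sets and Integral Geometry}. Wiley, 1975.

\end{thebibliography}

\end{document}
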